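# Random Abstract Objective Functions on Cubes: Enumeration and Limit Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract objective functions on cubes are a standard testing ground for pivot rules, but little is known about what a random one looks like. We study the uniform distribution on these functions, regarded as orderings of the vertices of the $d$-cube, or equivalently as shellings of the cross polytope.

We prove that their number is $\big((1+o(1))\,2^d\sqrt{2/(\pi e^3d)}\big)^{2^d}$ and that almost all of them are nearly linear. There is a vertex $z$ towards which all but a vanishing fraction of the edges point, and the distance from $z$ asymptotically determines the relative rank of almost every vertex. This determines the progress of Random-Edge during its first $O(\sqrt d)$ pivots from a random vertex. We also show that the random shelling generator of Joswig and Kaibel fails as $d\to\infty$: with probability tending to one it gets stuck after placing a vanishing fraction of the facets.

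AMS Subject Classification (2020): 90C05, 52B22, 05A16, 60C05

## 1 Introduction

Many analyses of the Simplex Algorithm use only one property of a linear objective function: on every face of the polytope it has a unique local maximum. Functions on the vertices with this property are called *abstract objective functions*. On cubes they can be very far from linear. They can force Random-Edge to take superpolynomially many steps [12], and Baligács, Disser, and Mosis [1] recently proved a superpolynomial lower bound for all randomized algorithms that query the edge orientations at vertices.

These examples are carefully constructed. Joswig and Kaibel [8] asked how one could obtain *random* instances, in order to compare pivot rules fairly. They proposed to build a shelling of the cross polytope by adding one random admissible facet at a time, and to restart at a dead end. They did not know whether dead ends exist, and they pointed out that the distribution of the output was not understood. Hall [7] later found a dead end in dimension 12. Two questions remain. What does a fairly chosen abstract objective function look like? And do dead ends matter for a random run?

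The main part of this paper answers the first question for the uniform distribution on orderings. Theorem 4.1 gives the growth rate of the number of abstract objective functions, including the constant. Theorem 4.2 gives their limit shape, which is that of a linear function on the regular cube with coefficients $\pm1$. Thus, conditioning independent random values on the absence of false local maxima on all faces makes them approximately additive, up to a monotone change of scale.

The second question is answered by Theorem 5.1. In high dimensions a dead end is the typical outcome.

Our structure theorem concerns almost all vertices and edges. It does not control the vicinity of the top vertex, and we do not bound the total running time of any pivot rule.

## 2 Abstract Objective Functions

Let $V=\{0,1\}^d$ be the vertex set of the $d$-cube, let $N=2^d$, and let $\operatorname{dist}$ be the Hamming distance. Two-dimensional faces are called *squares*. Logarithms are natural, $t_+=\max(t,0)$, and $d$ is sufficiently large throughout.

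**Definition 2.1** *An injective function $f:V\to\mathbb R$ is an* abstract objective function (AOF) *if its restriction to each non-empty face has exactly one local maximum. Its* numbering *is the bijection $\nu:V\to\{1,\dots,N\}$ that orders the vertices in the same way. We write $A_d$ for the number of numberings that are AOFs.*

These are the *completely unimodal numberings* of Williamson Hoke [16]. They are precisely the shelling orders of the boundary of the $d$-dimensional cross polytope.

We direct an edge as $u\to v$ if $f(u)<f(v)$. For an AOF this yields an acyclic unique sink orientation. In [8] the term AOF denotes this orientation. The distinction matters when counting, since different orientations come from different numbers of numberings. We always count numberings.

The upper bound will use only two standard properties [9, 16].

**(P1)** Exactly $\binom dk$ vertices have $k$ lower neighbors.

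**(P2)** In every square the two largest values are adjacent, and so are the two smallest.

Let $K(v)$ be the number of lower neighbors of $v$ minus the number of upper neighbors. By (P1), $K$ has mean zero. Moreover, for every $c:V\to\mathbb R$,

$$\sum_vK(v)^2=dN,\qquad \sum_{u\to v}\big(c(v)-c(u)\big)=\sum_vK(v)c(v). \tag{1}$$

Earlier counting results mostly concern orientations; see Foniok et al. [6] for an overview. Matoušek [11] showed that the number of acyclic unique sink orientations lies between $2^{N/2}$ and $(d+1)^N$. Develin [5] showed that only $2^{O(d^3)}$ of them come from linear programs.

The closest precursor of our result counts the numberings that belong to a single orientation, the one induced by the coordinate sum. These are the linear extensions of the Boolean lattice. Improving on Sha and Kleitman [15], Brightwell and Tetali [2] proved that there are

$$\Big((1+o(1))\,e^{-3/2}\tbinom d{\lfloor d/2\rfloor}\Big)^{N} \tag{2}$$

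of them. This is a lower bound for $A_d$. We are not aware of an earlier matching upper bound.

## 3 Two Models of Random Cubes

**Definition 3.1** *In the* uniform model *each of the $A_d$ numberings is equally likely.*

Equivalently, one assigns independent values from a fixed continuous distribution to the vertices and conditions on obtaining an AOF.

For the second model, identify the facets of the cross polytope with $V$. Let $S$ be the set of facets of a partial shelling. A vertex $v\notin S$ is *admissible* if it can be appended. This means that for every $w\in S$ some neighbor of $v$ in $S$ is closer to $w$ than $v$ is.

**Definition 3.2 (Joswig and Kaibel [8])** Random Shelling *starts with a random vertex and repeatedly appends a uniformly chosen admissible vertex. It* gets stuck *if it reaches a set $S\neq V$ without admissible vertices.*

We need the following facts; see Chalopin, Chepoi, Moran, and Warmuth [3, Section 4.1].

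**(S1)** Any two vertices of a partial shelling $S$ are joined within $S$ by a shortest path of the cube. For $v\notin S$, the face spanned by $v$ and its neighbors in $S$ lies in $S\cup\{v\}$.

**(S2)** (Hall [7]) In dimension 12 there is an incomplete partial shelling without admissible vertices.

## 4 Analysis of the Uniform Model

Put
$$\delta=d^{-2/3}\log^4d,\qquad \eta=d^{-1/6}\log^5d .$$

**Theorem 4.1** *The number of shellings of the $d$-dimensional cross polytope satisfies*
$$A_d^{\,1/N}=(1+O(\delta))\;2^d\sqrt{\frac{2}{\pi e^3d}}\;.$$
*Equivalently, a random numbering of the $d$-cube is an AOF with probability $(\pi ed/2)^{-N/2}e^{O(\delta N)}$.*

This is the same rate as in (2). Although there are at least $2^{N/2}$ acyclic unique sink orientations, together they have only $e^{o(N)}$ times as many numberings as the Boolean lattice alone. The next theorem explains why. Let $\Phi$ be the standard normal distribution function.

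**Theorem 4.2** *In the uniform model, with probability at least $1-e^{-\delta N}$, there is a vertex $z$ such that*

1. *all but an $O(\eta)$ fraction of the edges are directed towards $z$, and*
2. *the numbering $\nu$ satisfies*
$$\frac1N\sum_{v\in V}\left(\frac{\nu(v)}N-\Phi\Big(\frac{d-2\operatorname{dist}(v,z)}{\sqrt d}\Big)\right)^2=O(\eta).$$

Neither property holds for all AOFs. In the Klee-Minty cube, for every coordinate but one, half of the edges point each way. The lexicographic order has the first property but not the second.

Recall that Random-Edge moves to a uniformly chosen upper neighbor.

**Corollary 4.3** *Fix $\alpha>0$ and let $n=\lfloor\alpha\sqrt d\rfloor$. Draw $\nu$ from the uniform model, let $z$ be as in Theorem 4.2, and let $v_0,v_1,\dots$ be the path of Random-Edge from a uniformly random vertex. With probability tending to one the path has at least $n$ edges, and all but $o(n)$ of the first $n$ lead towards $z$. Furthermore,*
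$$\Phi^{-1}\big(\nu(v_n)/N\big)-\Phi^{-1}\big(\nu(v_0)/N\big)\longrightarrow2\alpha\quad\text{in probability.}$$

The proofs are in the Appendix. The idea is as follows. Give the values a normal distribution with variance $d/4$. By (1) and the Cauchy-Schwarz inequality, an AOF then changes by at most about 1 along an average edge. By (P2), the values on a sparse sample confine every other value to an interval. If adjacent vertices could be confined to disjoint intervals, these would have average length at most about 1, which gives the constant in Theorem 4.1. The main work is to show that overlapping intervals do not help.

Predicting from a small sample goes back to work on Dedekind's problem [10]. Revealing the values in random order is the device of Radhakrishnan [14].

## 5 Analysis of Random Shelling

**Theorem 5.1** *There is a constant $\varepsilon>0$ such that, for all sufficiently large $d$, with probability at least $1-\exp(-d^{\varepsilon})$ Random Shelling gets stuck after placing at most $2^{\,d-d^{0.9}}$ of the $2^d$ facets.*

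The process first grows something close to a random tree. It then builds many copies of Hall's example on disjoint sets of coordinates, and each copy permanently excludes a fixed fraction of the cube. The constants in the proof are poor, so the theorem has no bearing on the experiments of [8] in dimensions up to 10.

## 6 Open Questions

We do not know whether the top vertex in the uniform model is close to $z$, or whether all directed paths have polynomial length with high probability. The latter would make every pivot rule efficient on almost all AOFs. Our results also leave open the shape of a uniformly random acyclic unique sink *orientation*, and that of Random Shelling conditioned on success.

## References

[1] J. Baligács, Y. Disser, and N. Mosis, *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, arXiv:2612.37748 (2026).

[2] G. R. Brightwell and P. Tetali, *The number of linear extensions of the Boolean lattice*, Order **20** (2003), 333–345.

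[3] J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth, *Unlabeled sample compression schemes and corner peelings for ample and maximum classes*, J. Comput. System Sci. **127** (2022), 1–28; arXiv:1812.02099.

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, Wiley (1991).

[5] M. Develin, *LP-orientations of cubes and crosspolytopes*, Adv. Geom. **4** (2004), 459–468.

[6] J. Foniok, B. Gärtner, L. Klaus, and M. Sprecher, *Counting unique-sink orientations*, Discrete Appl. Math. **163** (2014), 155–164.

[7] H. T. Hall, *Counterexamples in Discrete Geometry*, PhD Thesis, UC Berkeley (2004).

[8] M. Joswig and V. Kaibel, *Randomized simplex algorithms and random cubes*, extended abstract, TU Berlin (1999).

[9] G. Kalai, *A simple way to tell a simple polytope from its graph*, J. Combin. Theory Ser. A **49** (1988), 381–383.

[10] D. Kleitman, *On Dedekind's problem: the number of monotone Boolean functions*, Proc. Amer. Math. Soc. **21** (1969), 677–682.

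[11] J. Matoušek, *The number of unique-sink orientations of the hypercube*, Combinatorica **26** (2006), 91–99.

[12] J. Matoušek and T. Szabó, *Random Edge can be exponential on abstract cubes*, Adv. Math. **204** (2006), 262–277.

[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[14] J. Radhakrishnan, *An entropy proof of Bregman's theorem*, J. Combin. Theory Ser. A **77** (1997), 161–164.

[15] J. Sha and D. J. Kleitman, *The number of linear extensions of subset ordering*, Discrete Math. **63** (1987), 271–278.

[16] K. Williamson Hoke, *Completely unimodal numberings of a simple polytope*, Discrete Appl. Math. **20** (1988), 69–81.

# Appendix

## Proof of Theorem 4.1

Let $\gamma$ be the normal distribution with density $\varphi(x)=\sqrt{2/(\pi d)}\,e^{-2x^2/d}$, and put $B=3\sqrt{d\log d}$. Call $f:V\to\mathbb R$ *tame* if the empirical distribution function of its values is everywhere within $d^{-10}$ of the distribution function of $\gamma$. Under the product measure $\gamma^V$, tameness is independent of the numbering, and it has probability at least $1/2$ by the Dvoretzky-Kiefer-Wolfowitz inequality. A tame $f$ has $O(Nd^{-10})$ values outside $[-B,B]$. Let $\bar f$ be $f$ truncated to this interval.

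Define $\chi(t)=0$ for $0\le t\le1$ and $\chi(t)=t-1-\log t$ for $t\ge1$. Then $\chi$ is nondecreasing and $\chi(t)\ge(t-2)_+/2$. The *energy* of an AOF $f$ is

$$\mathcal E(f)=\min_{c:V\to[-B,B]}\ \sum_{u\to v}\chi\big(|c(u)-c(v)|\big)+\sum_v\Big(c(v)-\frac{K(v)}2\Big)^2+\sum_v\big(c(v)-\bar f(v)\big)^2 .$$

**Proposition A.1** *There is a measurable $L:\mathbb R^V\to(0,\infty)$ with $\int L\,d\gamma^V\le1$ such that every tame AOF $f$ satisfies*
$$\log L(f)\ \ge\ \frac N2\log\frac{\pi ed}2+\frac{\mathcal E(f)}{4d}-O(\delta N).$$

We first deduce the theorem. By Markov's inequality, for every $s\ge0$,

$$\gamma^V\{f\text{ is a tame AOF with }\mathcal E(f)\ge s\}\le(\pi ed/2)^{-N/2}\exp\big(-s/(4d)+O(\delta N)\big). \tag{3}$$

For $s=0$ the left side is at least $A_d/(2\,N!)$, which gives the upper bound.

Conversely, every numbering that sorts the vertices by coordinate sum is an AOF. The entropy $h_d$ of the binomial distribution with parameters $d$ and $1/2$ is at most $\frac12\log\big(2\pi e(\frac d4+\frac1{12})\big)$; see [4]. Hence

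$$\frac{A_d}{N!}\ge\frac1{N!}\prod_k\binom dk!\ \ge\ e^{-Nh_d}\ \ge\ (\pi ed/2)^{-N/2}e^{-O(N/d)} . \tag{4}$$

Stirling's formula now gives Theorem 4.1. It remains to prove the proposition.

### Predictions from a sample

Let $p_0=d^{-2/3}\log^3d$. For $p\in[p_0,\frac12]$ put
$$r=\lceil100\,p^{-3/2}\log d\rceil,\qquad R=r\log^2d .$$
Note that $R=o(d)$. All estimates below are uniform in $p$ and $f$.

Given $f$ and a *sample* $Z\subseteq V$, let $b_v$ be the smallest of the following numbers:

- the number $B$;
- the $\lceil0.505\,pd\rceil$-th smallest value of a neighbor of $v$ in $Z$, if it exists;
- $\max(f(x),f(y))$, for each square with cyclic order $v,x,w,y$ such that $x,w,y\in Z$ and $f(w)>\max(f(x),f(y))$.

If the result is below $-B$, replace it by $-B$. Define $a_v$ symmetrically, so that $a_v(f)=-b_v(-f)$. These numbers depend only on $p$, $Z$, and the values on $Z\setminus\{v\}$, and they are unaffected by whether $v\in Z$. Shrinking $Z$ can only decrease $a_v$ and increase $b_v$.

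An interval $[s,t]$ with $s>t$ is empty, and $|\cdot|$ denotes the length of a set of reals. For an ordered pair $(u,v)$ of adjacent vertices let
$$I_{uv}=[a_u,a_v]\cup[b_v,b_u].$$
Let $T_{uv}$ consist of those $x\in[a_u,b_u]\cap[a_v,b_v]$ that satisfy at least one of these conditions:

- at most $R$ neighbors $y$ of $v$ have $b_y\in[x,b_u]$;
- at most $R$ neighbors $y$ of $v$ have $a_y\in[a_u,x]$.

For fixed $v$ and $x$, at most $R$ neighbors $u$ have $x\in T_{uv}$ by the first condition, as one sees by considering the one with the largest $b_u$. The same holds for the second condition. Therefore

$$\sum_{u\sim v}|T_{uv}|\le2R\,(b_v-a_v)_+ . \tag{5}$$

Our prediction for $f(u)$ is the $\gamma$-density $\omega_{uv}/W_{uv}$, where
$$\omega_{uv}=\mathbf 1_{I_{uv}}+e^{12}\,\mathbf 1_{T_{uv}}+d^{-20},\qquad W_{uv}=\int\omega_{uv}\,d\gamma .$$
A prime, as in $W'_{uv}$, means that the object is computed from the sample $Z\setminus\{u\}$.

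Now fix a tame AOF $f$, and let $Z$ contain each vertex independently with probability $p$. Since $p\le\frac12$, every nonnegative quantity $Q_{uv}$ satisfies

$$\mathbb E\,Q'_{uv}=\mathbb E[Q_{uv}\mid u\notin Z]\le2\,\mathbb E\,Q_{uv}. \tag{6}$$

Call $v$ *regular* if $|K(v)|\le0.002d$, if $a_v\le f(v)\le b_v$, and if each of $[a_v,f(v)]$ and $[f(v),b_v]$ contains the values of at most $d/100$ neighbors of $v$.

The expected number of irregular vertices is $O(Nd^{-10})$. Indeed, by (P1) and tameness we may assume $|K(v)|\le0.002d$ and $|f(v)|\le B$. By (P2), every number contributed to $b_v$ by a square exceeds $f(v)$. By Chernoff's bound, with probability $1-e^{-\Omega(pd)}$ the order statistic in the definition of $b_v$ has rank in $(0.501d,\,0.509d]$ among all neighbors of $v$. This gives the conditions on $b_v$, and those on $a_v$ are symmetric.

Call the pair $(u,v)$ *hidden* if $f(u)\in[a_v,b_v]$, and let $M$ be the number of hidden pairs. If $u$ is regular and $(u,v)$ is not hidden, then $f(u)\in I_{uv}$. Call $(u,v)$ *lost* if $u$ is irregular, or if the pair is hidden and $f(u)\notin T_{uv}$. We show next that few pairs are lost.

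**Lemma A.2** *Let $y_1,\dots,y_m$ be distinct neighbors of a vertex $x$. Assign to each $y_i$ at least $r/2$ squares containing the edge $xy_i$, with no square assigned twice. Say that $i$* succeeds *if one of its squares has all three vertices other than $x$ in $Z$. Then the initial run of indices that do not succeed has expected length at most $r$.*

*Proof.* Write $Z=Z_1\cup Z_2\cup Z_3$ with independent samples of density $q\ge p/3$. For each $i$ keep those of its squares whose other neighbor of $x$ lies in $Z_1$. Since $rq/2\ge23\log d$, Chernoff's bound shows that with probability at least $1-1/d$ every $i$ keeps at least $rq/4$ squares.

Fix such a $Z_1$. Index $i$ succeeds if $y_i\in Z_2$ and, in one of its kept squares, the vertex opposite to $x$ lies in $Z_3$. These events are independent, because distinct squares at $x$ have distinct opposite vertices. Each has probability at least $q(1-e^{-rq^2/4})\ge p^{3/2}/6$. So the expected length is at most $6p^{-3/2}+1\le r$. □

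**Lemma A.3** *The expected number of lost pairs is $O(rN+\mathbb EM/\log^2d)$.*

*Proof.* By symmetry it suffices to treat pairs $(u,v)$ with $f(u)>f(v)$.

List the upper neighbors of $v$ as $u_1,\dots,u_n$ in increasing order. For $j\le n-r$ give the pair $(u_j,v)$ the *threshold* $\theta=f(u_{j+r})$, and consider the $r$ squares $v,u_j,w,u_i$ with $j<i\le j+r$. By (P2), $f(w)>f(u_j)$. Call such a square *high* if $f(w)>f(u_i)$, and *low* otherwise. Call the pair high if at least $r/2$ of its squares are high, and low otherwise. None of this depends on $Z$.

Say that a high pair is *missed* if $b_v>\theta$, and that a low pair is missed if $b_{u_j}>\theta$. Fix a vertex $x$ with $|f(x)|\le B$.

- List the high pairs $(u_j,x)$ by increasing threshold. The missed ones form an initial segment. If a high square of such a pair has $u_j,w,u_i\in Z$, then $b_x\le f(u_i)\le\theta$, so the pair is not missed. Different pairs have different squares, since $j<i$.
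- List the low pairs $(x,v)$ by increasing threshold. Again the missed ones form an initial segment. A low square satisfies $f(v)<f(x)<f(w)<f(u_i)$, with $u_i$ opposite to $x$. If $v,w,u_i\in Z$, then $b_x\le f(w)<\theta$, so the pair is not missed. Different pairs have different squares, since $v$ is the only lower neighbor of $x$ in the square.

By Lemma A.2, each list has at most $r$ missed pairs in expectation.

Discard all pairs $(u,v)$ for which $v$ or one of its neighbors is irregular, and all missed pairs. For each remaining $v$ the hidden pairs are $(u_1,v),\dots,(u_m,v)$ for some $m$. Discard the last $r+1$ of these as well. In expectation we have discarded $O(rN)$ pairs.

A surviving hidden pair $(u_j,v)$ has $\theta<b_v$. As it is not missed, it must be low, and so
$$[f(u_j),b_{u_j}]\subseteq[f(u_j),f(u_{j+r})]\subseteq(f(v),b_v).$$
For fixed $v$, each real number lies in at most $r+1$ of these intervals. If the pair is lost, then $[f(u_j),b_{u_j}]$ contains $b_y$ for more than $R$ neighbors $y$ of $v$.

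Finally, $b_y\in(f(v),b_v)$ forces a hidden pair on the edge $vy$. This pair is $(y,v)$ if $f(y)>f(v)$, and $(v,y)$ otherwise. Hence at most $2M(r+1)/R=O(M/\log^2d)$ surviving pairs are lost. □

For any sample,
$$\log\omega_{uv}(f(u))\ge12\cdot\mathbf 1[(u,v)\text{ hidden}]-(12+20\log d)\cdot\mathbf 1[(u,v)\text{ lost}].$$
Apply this to $Z\setminus\{u\}$. A pair that is hidden for $Z$ remains hidden for $Z\setminus\{u\}$. Thus (6) and Lemma A.3 yield

$$\mathbb E\sum_{(u,v)}\log\omega'_{uv}(f(u))\ \ge\ 11\,\mathbb EM-O(RN). \tag{7}$$

### The normalizing constants

For an edge $e=uv$ put $\lambda_e=|a_u-a_v|+|b_u-b_v|$. Define
$$X=\sum_e\chi(\lambda_e/2),\qquad c(v)=\frac{a_v+b_v}2,\qquad P=\sum_v\Big(c(v)-\frac{K(v)}2\Big)^2 .$$

**Lemma A.4** *We have*
$$\mathbb E\sum_{(u,v)}\log W'_{uv}\le-\frac{dN}2\log\frac{\pi ed}2+\mathbb E[10M-X-P]+O(RN)$$
*and $\mathcal E(f)\le2\,\mathbb E[M+X+P]+O(N)$.*

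*Proof.* All $a_v,b_v$ lie in $[-B,B]$, and $|\log W'_{uv}|=O(\log d)$. So an irregular vertex, or an edge with an irregular end, affects each sum below by $O(d^2)$. In expectation these contributions total $O(N)$. We suppress them, and argue only about edges with regular ends.

*Step 1: long intervals.* For regular $v$ put
$$s_v^-=(f(v)-a_v-4)_+,\qquad s_v^+=(b_v-f(v)-4)_+,\qquad s_v=s_v^-+s_v^+ .$$
Let $Y=\sum_e(\lambda_e-4)_+$, so that $Y\le4X$.

Consider an edge $e$ directed as $v\to u$. If $(v,u)$ is not hidden, then $f(v)<a_u$, and hence $s_v^-\le(\lambda_e-4)_+$. In any case,
$$f(v)-a_v\le(a_u-a_v)+(f(u)-a_u)\le\lambda_e+4+s_u^- .$$
Therefore
$$s_v^-\le(\lambda_e-4)_++(4+s_u^-)\cdot\mathbf 1[(v,u)\text{ hidden}].$$
Sum this over all edges. Each $v$ has at least $0.499d$ upper neighbors, and each $u$ has at most $0.01d$ lower neighbors $v$ with $(v,u)$ hidden. Adding the symmetric inequality for $s^+$ gives $0.489\,d\sum_vs_v\le2Y+4M$. Thus

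$$d\sum_vs_v\le5Y+9M. \tag{8}$$

*Step 2: telescoping.* For $e$ directed as $u\to v$,
$$\lambda_e=(a_v-a_u)+(b_v-b_u)+2(a_u-a_v)_++2(b_u-b_v)_+ .$$
If $a_u>a_v$, then $a_v<a_u\le f(u)<f(v)$. So $(u,v)$ is hidden and $a_u-a_v\le4+s_v^-$. Likewise, if $b_u>b_v$, then $(v,u)$ is hidden and $b_u-b_v\le4+s_u^+$. By (1), regularity, and (8),

$$\sum_e\lambda_e\le\sum_vK(v)(a_v+b_v)+8M+\frac d{50}\sum_vs_v\le\sum_vK(v)(a_v+b_v)+9M+\frac X2 . \tag{9}$$

*Step 3: a single edge.* For $e$ directed as $u\to v$, let $\xi_e$ be $(\lambda_e-4)_++s_u+s_v$ plus the number of hidden pairs on $e$. Put
$$\varphi_a=\sqrt{\varphi(a_u)\varphi(a_v)},\qquad\varphi_b=\sqrt{\varphi(b_u)\varphi(b_v)} .$$
We claim that

$$W'_{uv}\le\varphi_a\cdot\Big(|I_{uv}|+2e^{12}|T'_{uv}|+\frac1d\Big)\exp\Big(O\Big(\frac{\log d}d\Big)+o(1)\,\xi_e\Big), \tag{10}$$

and that the same holds for $(v,u)$ with $\varphi_b$ in place of $\varphi_a$.

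We have $I'_{uv}\subseteq I_{uv}$, $T'_{uv}\subseteq[a_u,b_u]$, and $d^{-20}\le\varphi(B)/d$. All sets involved lie in the convex hull of $[a_u,b_u]\cup[a_v,b_v]$, which has length at most $12+\xi_e$. On this hull $\log\varphi$ has Lipschitz constant $4B/d=o(1)$. This proves the claim if $\xi_e\ge1$.

If $\xi_e<1$, then neither pair is hidden. So $I_{uv}=[a_u,a_v]$ and $I_{vu}=[b_u,b_v]$, and $\varphi\le2\min(\varphi_a,\varphi_b)$ on the hull. For $|m|\le B$ and $h\le7$,
$$\gamma([m-h,m+h])\le2h\,\varphi(m)\cosh(4mh/d)\le2h\sqrt{\varphi(m-h)\varphi(m+h)}\;e^{O((\log d)/d)} .$$
This proves the claim in the remaining case.

The function $\psi(t)=t-1-\chi(t)$ is increasing, concave, 1-Lipschitz, and at least $\log t$. Since $|I_{uv}|+|I_{vu}|\le\lambda_e$, we have $\psi(|I_{uv}|)+\psi(|I_{vu}|)\le2\psi(\lambda_e/2)$. So (10) gives
$$\log(W'_{uv}W'_{vu})\le\log(\varphi_a\varphi_b)+\lambda_e-2-2\chi(\lambda_e/2)+O\Big(|T'_{uv}|+|T'_{vu}|+\frac{\log d}d\Big)+o(1)\,\xi_e .$$

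*Step 4: summation.* By (8), $\sum_e\xi_e=O(X+M)$. By (5), (6), (8), and $R=o(d)$,
$$\mathbb E\sum_{(u,v)}|T'_{uv}|=O(RN)+o(1)\,\mathbb E[X+M].$$
Moreover,
$$\sum_e\log(\varphi_a\varphi_b)=-\frac{dN}2\log\frac{\pi d}2-\sum_v(a_v^2+b_v^2).$$
Together with (9), this bounds $\mathbb E\sum\log W'_{uv}$ by
$$-\frac{dN}2\log\frac{\pi d}2-dN+\mathbb E\Big[\sum_v\big(K(v)(a_v+b_v)-a_v^2-b_v^2\big)+10M-X\Big]+O(RN).$$
By (1), the inner sum is at most $\sum_v\big(2K(v)c(v)-2c(v)^2\big)=dN/2-2P$. This proves the first assertion.

For the second, use this $c$ in the definition of the energy. Since $|c(u)-c(v)|\le\lambda_e/2$, the first sum there is at most $X$. The second sum is $P$. Since $|c(v)-f(v)|\le4+s_v$ and $s_v\le2B$, the third is at most $32N+4B\sum_vs_v$. By (8) this is at most $32N+X+M$. □

### Revealing the values in random order

Define
$$G(p)=\frac1d\,\mathbb E\sum_{(u,v)}\log\frac{\omega'_{uv}(f(u))}{W'_{uv}} .$$
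By (7) and Lemma A.4, every tame AOF satisfies

$$G(p)\ge\frac N2\log\frac{\pi ed}2+\frac{\mathcal E(f)}{2d}-O(RN/d). \tag{11}$$

Give each vertex $u$, independently, a uniform time $t_u\in[0,1]$ and a uniform neighbor $v(u)$. If $t_u/2<p_0$, let $\rho_u=1$. Otherwise let $\rho_u=\omega_{uv(u)}/W_{uv(u)}$, computed with $p=t_u/2$ and the sample $\{w:t_w<t_u/2\}$.

This makes sense for every $f\in\mathbb R^V$. Each $\rho_u$ is a $\gamma$-density determined by the values at earlier vertices. Integrating in order of decreasing time therefore gives
$$\int\prod_u\rho_u(f(u))\,d\gamma^V(f)=1 .$$
Put $L(f)=\exp\big(\mathbb E\sum_u\log\rho_u(f(u))\big)$, where the expectation is over the times and neighbors. Jensen's inequality gives $\int L\,d\gamma^V\le1$.

Given $t_u=2p$, the sample used for $u$ is distributed as $Z\setminus\{u\}$. Hence
$$\log L(f)=2\int_{p_0}^{1/2}G(p)\,dp .$$
Insert (11). Since $p_0\log d=\delta$ and $\frac1d\int_{p_0}^{1/2}R\,dp=O(p_0^{-1/2}d^{-1}\log^3d)=O(\delta)$, Proposition A.1 follows. □

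## Proof of Theorem 4.2

Call a numbering *typical* if it belongs to some tame AOF $f$ with $\mathcal E(f)\le C_0\delta dN$. By (3) and (4), for a sufficiently large constant $C_0$ all but an $e^{-\delta N}$ fraction of the $A_d$ numberings are typical. Fix a typical $\nu$ and such an $f$. Let $c$ attain the energy, and put $g=2c$.

We use Fourier analysis on $V$ with the uniform probability measure [13]. Write $x_i(v)=2v_i-1$ and $x_J=\prod_{i\in J}x_i$. Let $D_ig$ be half the difference between the values of $g$ with $v_i=1$ and with $v_i=0$. Then $|D_ig|\le2B$, and the energy bound says

$$\sum_i\mathbb E\,\chi(|D_ig|)+\|g-K\|_2^2+\|g-2\bar f\|_2^2=O(\delta d). \tag{12}$$

In particular, $\operatorname{Var}g=(1+O(\sqrt\delta))\,d$ by (1). Put
$$h=\sum_{J\ne\varnothing}\frac{\hat g(J)}{|J|}\,x_J,\qquad w=\sum_i\|D_ih\|_2^2=\sum_{J\neq\varnothing}\frac{\hat g(J)^2}{|J|}.$$
The noise operator $U_\rho$, which multiplies $x_J$ by $\rho^{|J|}$, is an averaging operator for $0\le\rho\le1$. As $D_ih=\int_0^1U_\rho D_ig\,d\rho$, we get $|D_ih|\le2B$.

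For all $t\ge0$ we have $t\le1+2\sqrt{\chi(t)}+2\chi(t)$. This follows from $\chi(t)\ge(t-1)^2/4$ on $[1,2]$ and $\chi(t)\ge\frac14+\frac{t-2}2$ for $t\ge2$. By the Cauchy-Schwarz inequality and (12),
$$\operatorname{Var}g=\sum_i\mathbb E[D_ig\,D_ih]\le\big(\sqrt d+O(\sqrt{\delta d})\big)\sqrt w+O(B\delta d).$$
Both $\sqrt\delta$ and $B\delta$ are $O(\eta)$, so $w\ge(1-O(\eta))d$.

Let a superscript $(1)$ denote the part of degree one. Since $w\le\frac12\big(\|g^{(1)}\|_2^2+\operatorname{Var}g\big)$, we obtain $\|g^{(1)}\|_2^2\ge(1-O(\eta))d$. By (12), the same bound holds for $K^{(1)}$.

Let $\tau_i=\operatorname{sign}D_if$. Then $K=\sum_ix_i\tau_i$, and $\tau_i$ does not depend on $x_i$. Hence $K^{(1)}=\sum_i(\mathbb E\tau_i)x_i$, and
$$\sum_i|\mathbb E\tau_i|\ge\sum_i(\mathbb E\tau_i)^2\ge(1-O(\eta))d .$$
Choose $z$ with $x_i(z)\,\mathbb E\tau_i\ge0$ for all $i$. The fraction of edges directed away from $z$ is $\frac1{2d}\sum_i(1-|\mathbb E\tau_i|)=O(\eta)$. This is the first assertion.

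Let $\ell(v)=\sum_ix_i(z)x_i(v)=d-2\operatorname{dist}(v,z)$. Then
$$\|K-\ell\|_2^2=2d-2\sum_i|\mathbb E\tau_i|=O(\eta d),$$
and so $\|2\bar f-\ell\|_2^2=O(\eta d)$ by (12). Tameness gives $\nu(v)/N=\Phi(2\bar f(v)/\sqrt d)+O(d^{-10})$. As $\Phi$ is 1-Lipschitz, the second assertion follows. □

## Proof of Corollary 4.3

Fix a typical $\nu$, with $g$ and $\ell$ as above, and a constant $\beta>4\alpha+3$. Kill the walk when it arrives at a vertex with $|K|>\beta\sqrt d$. In particular, it is killed at the top vertex.

In one step, the largest probability of being alive at a given vertex grows by a factor of at most $(d+\beta\sqrt d)/(d-\beta\sqrt d)$. So at each time up to $n$, a given edge is traversed with probability $O(1/(dN))$ and a given vertex is reached with probability $O(1/N)$. The constants depend on $\alpha$ and $\beta$.

By (12), the expected sum of $\chi(|D_ig|)$ over the traversed edges is $O(\delta n)=o(1)$. The same bound holds for the expected number of visited vertices with $|g-K|>\sqrt d$. A step in direction $i$ changes $g$ by at most $4+4\chi(|D_ig|)$. Hence, with probability $1-o(1)$, all visited vertices satisfy
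$$|K|\le|K(v_0)|+(4\alpha+3)\sqrt d .$$
By Chebyshev's inequality, the walk is killed by time $n$ with probability at most $(\beta-4\alpha-3)^{-2}+o(1)$.

By the first part of Theorem 4.2, the expected number of steps away from $z$ before killing is $O(\eta n)$. So, apart from an event of probability $o(1)$, a surviving walk has $\ell(v_n)=\ell(v_0)+2n-o(n)$. By the second part, it also has $\nu/N=\Phi(\ell/\sqrt d)+o(1)$ at both $v_0$ and $v_n$. Since $\ell(v_0)/\sqrt d$ is bounded in probability, letting $\beta\to\infty$ completes the proof. □

## Proof of Theorem 5.1

We first arrange a dead end that begins with a star. Let $H_0\subset\{0,1\}^{12}$ be the partial shelling from (S2), translated so that it starts at $0$. Put
$$H=\big(\{0,1\}^{12}\times\{0\}\big)\cup\big(H_0\times\{1\}\big).$$
List first $0,e_1,\dots,e_{13}$, then the rest of $\{0,1\}^{12}\times\{0\}$ by increasing coordinate sum, and then the rest of $H_0\times\{1\}$ in Hall's order. Each vertex is admissible in its turn. No vertex is admissible for $H$, since an admissible $(y,1)$ would make $y$ admissible for $H_0$.

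By symmetry, Random Shelling starts at $0$. We run it in continuous time: every vertex has an independent Poisson clock of rate one, and it is added if its clock rings while it is admissible. Put
$$\Delta=d^{10^{-6}},\qquad t=\frac1{10\Delta^2}.$$
Below, *almost always* means with probability $1-e^{-\Omega(\Delta)}$.

**The initial growth.** A step is *opening* if it adds $u+e_i$, where $u\in S$ and coordinate $i$ vanishes on $S$. All such vertices are admissible. Any other step is *closing*. A closing vertex has at least two neighbors in $S$: if its only neighbor were in direction $i$, it would differ from all of $S$ in that coordinate.

Freeze the process as soon as $|S|>10d$ or the graph induced by $S$ has a degree above $\Delta$. Until then, (S1) has two consequences. Every new vertex has $O(\log d)$ neighbors on arrival. And each $u\in S$ has at most $\Delta^2$ admissible closing neighbors, since each of them completes a path of length two from $u$ to a square.

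Thus closing steps occur at rate at most $10d\Delta^2$. Almost always there are at most $8d$ of them by time $2t$, and at most $d^{0.6}$ by time $d^{-1/2}$.

After its arrival, a vertex gains closing neighbors at rate at most $\Delta^2$, and the $k$-th opening step attaches to it with conditional probability at most $1/k$. By Chernoff's bound, its degree almost always stays below $\Delta$ until time $2t$. A union bound over the first $10d+1$ vertices shows that almost always the process is not frozen by time $2t$.

Let $\sigma$ be the time of the $d$-th and last opening step. The $k$-th one occurs at rate at least $k(d+1-k)\ge d$. A sum $\Sigma$ of independent exponential variables with these rates satisfies
$$\mathbb Ee^{d\Sigma/2}\le\exp\sum_k\frac d{k(d+1-k)}=d^{O(1)}.$$
So almost always $\sigma\le d^{-1/2}\le t$.

**Many stars.** A *star* is a pair $(x,J)$ with $x\in S$ and $|J|=13$ such that $x$ vanishes on $J$ and the vertices of $S$ not vanishing on $J$ are exactly the $x+e_j$ with $j\in J$. Its *face* is $x+\{0,1\}^J$.

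Label the origin by $0$ and the vertex of the $k$-th opening step by $k$. This step attaches to a uniform vertex of $S$. We generate that choice from independent uniform labels $\mu(k)\in\{0,\dots,k-1\}$, except that with probability $1-k/|S|$ the step is *diverted* to a uniform unlabelled vertex. Almost always only $O(d^{0.6})$ steps with $k>d/2$ are diverted.

Call a label $i\le d/2$ *good* if there are 13 labels $k>d/2$ with $\mu(k)=i$ that are not themselves values of $\mu$. This has probability at least
$$\binom{\lfloor d/2\rfloor}{13}d^{-13}(1-28/d)^d=\Omega(1).$$
Changing one $\mu(k)$ changes the number of good labels by at most four. By the bounded differences inequality, there are almost always $\Omega(d)$ good labels.

Select 13 such children for each good label. Discard the label if one of them was diverted or is adjacent to a closing vertex at time $\sigma$. This discards $O(d^{0.6}\log d)$ labels. The remaining selected children have degree one in $S$. By (S1), each is the only vertex of $S$ that uses the coordinate it opened.

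Hence at time $\sigma$ there are $\Omega(d)$ stars with disjoint sets $J$ and distinct centers. The centers vanish on all these sets, so the faces are pairwise disjoint.

**Many dead ends.** Let $n=|H|-14<2^{13}$. Call one of these stars *primed* if during $(\sigma,\sigma+t]$ the clocks of the $n$ missing vertices of $x+H$ ring once each, in the order fixed above, and no other clock in its face rings. Given the history up to $\sigma$, these events are independent. Each has probability
$$e^{-2^{13}t}\,t^n/n!\ge d^{-0.02}.$$
So almost always the number $m$ of primed stars is $\Omega(d^{0.98})$.

A star is *spoiled* when, for the first time, a vertex $v$ outside its face that does not vanish on $J$ is added. This step is closing, so $v$ has two neighbors in $S$. A neighbor in a direction from $J$ must vanish on $J$, and a neighbor in another direction must lie in the face. There is at most one of each kind, so both occur. Hence $v=y+e_j$, where $j\in J$ and $y\in S$ is adjacent to $x$.

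At any moment, then, at most $13\Delta$ vertices can spoil a given star, and none of them lies in any of our faces. Condition on the clocks in the faces. Until the process is frozen, steps that spoil a primed star occur at rate at most $13\Delta m$. Almost always there are $O(m/\Delta)$ of them by time $\sigma+t$. Each spoils $O(\log d)$ stars, because it is adjacent to a vertex $x+e_j$ of every star it spoils. So at least $m/2$ primed stars are unspoiled at time $\sigma+t$.

In such a star, each of the $n$ vertices is admissible when its clock rings. For $w\in S$ inside the face, the required neighbor exists by the choice of the order. Every other $w\in S$ vanishes on $J$, so a neighbor closer to $x$ is also closer to $w$. Thus at time $\sigma+t$ the projection of $S$ to $J$ equals $H$.

This projection can never grow. If an admissible vertex had its projection outside $H$, then all its neighbors in $S$ would lie in directions from $J$, and its projection would be admissible for $H$.

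The sets $J$ are disjoint. So almost always the final set has at most
$$2^d\,(1-2^{-13})^{m/2}\le2^{\,d-d^{0.9}}$$
elements. The theorem follows with $\varepsilon=10^{-7}$. □
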